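# The Spectral Floor of Bures–Wasserstein Gradient Descent: Sharp Bounds at Every Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian gradient descent for the Bures–Wasserstein barycenter of matrices in $[\alpha I,\beta I]$ can produce iterates with eigenvalues below $\alpha$. Afham (2026) introduced a projection to prevent this, and asked whether it is needed from the canonical initialization. We show that the iterates do fall below $\alpha$ from there, and we determine how far they can fall. At step size $\eta\le 1/2$ they never do. For $1/2<\eta<1$ the best floor independent of $\kappa=\beta/\alpha$ is exactly $16\eta^2(1-\eta)^2\alpha$. At unit step size the floor is $\alpha\kappa^{-2/3}$, and it is attained from the identity up to a polylogarithmic factor. This last statement follows from a realization theorem. Every unit-step trajectory obeys three matrix inequalities. Conversely, every sequence that starts at rest at $\alpha I$ and obeys them can be reproduced in a block of a true trajectory, after widening the interval by a factor polynomial in its length and in $\log\kappa$.

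## 1 Introduction

Let $(R_i,w_i)_{i\in[n]}$ be an *ensemble*: $d\times d$ positive definite matrices with probability weights. Suppose that $\alpha I\le R_i\le\beta I$, and put $\kappa:=\beta/\alpha$. Riemannian gradient descent (RGD) for its Bures–Wasserstein (BW) barycenter, at step size $\eta\in(0,1]$, is

$$S_{t+1}=X_tS_tX_t,\qquad X_t:=(1-\eta)I+\eta\sum_i w_i\,S_t^{-1}\# R_i, \tag{1}$$

where $\#$ is the matrix geometric mean. The unit step $\eta=1$ is the fixed-point iteration of [ABCM16]; see [ZP19]. In that case all multiples of the identity lead to the same $S_1$, and we call any of them the *canonical initialization*.

**Problem.** Determine the *spectral floor*

$$\varphi(\eta,\kappa):=\inf\lambda_{\min}(S_t)/\alpha,$$

where the infimum runs over all dimensions, all ensembles in $[\alpha I,\beta I]$, all $S_0\in[\alpha I,\beta I]$ and all $t$.

**An exit and an open question.** The interval $[\alpha I,\beta I]$ contains the barycenter, and the iterates cannot leave it through the top. Afham [Afh26] gave an instance in which a specially chosen $S_0$ sends the unit-step iterates below $\alpha$ for two steps, to about $0.72\alpha$. His algorithm prevents such exits by clipping the eigenvalues. He saw no exit from the canonical initialization, and proposed proving that none occurs. Brahmachari, Rubboli and Tomamichel report the same numerical observation [BRT25, Remark 2].

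Exits from the canonical initialization do occur. Appendix A gives one with three $3\times3$ matrices. The main work of this article is to show how deep they can be.

### 1.1 Related Works

**Eigenvalue bounds.** At unit step size, the floors known to us come from a determinant bound and deteriorate exponentially with the dimension [ABCM16, CMRS20, Sra26]. For example, [BRT25, Eq. (35)] gives $\alpha\kappa^{1-d}$. Altschuler, Chewi, Gerber and Stromme prove the floor $\alpha/4$ for $\eta\le1/(2\kappa)$ [ACGS21, Thm. 1]. An earlier version of their paper claimed the floor $\alpha$ for all $\eta\le1$, and that claim was withdrawn.

**Convergence rates.** The dimension-free rates of [ACGS21, Afh26] rest on control of the floor. Rayn, Lee, Cheng and Wong [RLCW26] have since shown that the unclipped unit step contracts the objective gap by $1-1/(2\kappa)$. We do not improve that rate. Our results concern the iterates themselves, whose inverse square roots are formed at every step.

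**Prescribed trajectories.** Theorem 2 below is in the spirit of the result that any nonincreasing convergence curve is possible for GMRES [GPS96]. The constructions are unrelated.

### 1.2 Our contributions

**1. The floor at every step size.** Table 1 compares the following theorem with earlier bounds.

> **Theorem 1 (The spectral floor).** There is an absolute constant $\gamma$ such that:
>
> (a) If $\eta\le1/2$, then $\varphi(\eta,\kappa)=1$. That is, $[\alpha I,\beta I]$ is invariant.
>
> (b) If $1/2<\eta<1$, then $\inf_\kappa\varphi(\eta,\kappa)=16\eta^2(1-\eta)^2$.
>
> (c) If $\eta=1$, then $\varphi(1,\kappa)\ge\kappa^{-2/3}$. Conversely, for every $\kappa\ge1$ and every integer $\tau\ge2$ there is a real ensemble in $[\alpha I,\beta I]$ whose iterates from the canonical initialization satisfy
> $$\lambda_{\min}(S_t)\le(\tau+\log\kappa)^\gamma\,\kappa^{-2/3}\alpha$$
> for $\tau$ consecutive values of $t$.

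| | Step size | Floor for $\lambda_{\min}(S_t)/\alpha$ | Sharp |
|---|---|---|---|
| [ACGS21] | $\eta\le1/(2\kappa)$ | $1/4$ | no |
| [BRT25] | $\eta=1$ | $\kappa^{1-d}$ | no |
| **This work** | $\eta\le1/2$ | $1$ | yes |
| **This work** | $1/2<\eta<1$ | $16\eta^2(1-\eta)^2$ | as $\kappa\to\infty$ |
| **This work** | $\eta=1$ | $\kappa^{-2/3}$ | up to logarithms |

*Table 1. Lower bounds on the spectrum of the unprojected iterates.*

Thus $1/2$ is the largest step size at which the projection is never needed, and the unit step is the only one at which the floor tends to zero as $\kappa$ grows. At unit step size the iterates can have condition number $\kappa^{5/3-o(1)}$, and an exit can last for polynomially many iterations in $\kappa$.

**2. A description of unit-step trajectories.** The *transports* of a positive definite sequence $(P_t)$ are the matrices $X_t:=P_t^{-1}\#P_{t+1}$. A **$(B,J)$-path** is a real positive definite sequence $P_0=P_1=I,P_2,\dots,P_\tau$ such that, for all indices $s$ and $t$,

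$$X_t\ge P_t^{-1/2},\qquad P_s\le B^2X_t,\qquad X_s\le JX_t. \tag{2}$$

> **Theorem 2 (Realization).** Let $\eta=1$ and $\alpha=1$.
>
> (a) Every trajectory with $S_0\in[I,\kappa I]$ satisfies (2) for all $s,t\ge1$, with $B=\kappa^{1/2}$ and $J=\kappa^{2/3}$.
>
> (b) Let $(P_j)_{j=0}^\tau$ be a $(\kappa^{1/2},\kappa^{2/3})$-path with $\tau\ge2$, and let $\varepsilon>0$. Put $\Lambda:=(\tau+\log\kappa)^{\gamma_0}$, where $\gamma_0$ is an absolute constant. There are a real ensemble in $[\Lambda^{-1}I,\Lambda\kappa I]$ and a time $t_1$ such that, from the canonical initialization, $S_{t_1+j}$ is block diagonal with first block within $\varepsilon$ of $P_j$ for $1\le j\le\tau$.

**Techniques.** The floor bounds come from one completion of the square. The examples have to make a fixed ensemble act differently at different times. We attach many copies of an auxiliary trajectory, which then drives a chosen block with almost no feedback. An auxiliary trajectory that is small in some direction at just one time serves as a *gate*: it switches one matrix on at that time. With gates, Brouwer's theorem lets us steer the block along a prescribed path. Some of these paths are themselves better gates, and repeating the construction reaches the exponent $2/3$.

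**Organization.** Section 2 collects preliminaries and Section 3 proves the floor bounds. Section 4 introduces driven blocks and completes Theorem 1(b). Section 5 treats the unit step.

## 2 Mathematical Preliminaries

By scaling we take $\alpha=1$. We write $\|\cdot\|$ for the operator norm and $[T]_V$ for the compression of $T$ to a subspace $V$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless a limit is specified; between symmetric matrices, $\lesssim$ and $\asymp$ refer to the Loewner order. Section 3 holds for complex matrices. All constructions are real.

We use these facts about the geometric mean [And79; Bha07, Ch. 4].

- $T=S^{-1}\#R$ is the unique positive definite solution of $TST=R$. In particular $|S^{1/2}Tx|=|R^{1/2}x|$ for all $x$.
- The mean is monotone, and homogeneous of degree $1/2$, in each argument.
- For injective $\Pi$, *Ando's inequality* holds: $\Pi^\top(P\#Q)\Pi\le(\Pi^\top P\Pi)\#(\Pi^\top Q\Pi)$. It is an equality when $\Pi$ is invertible.

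For a linear map $C:W\to V$ put

$$G_C:=\begin{pmatrix}I&C\\0&I\end{pmatrix}.$$

Both $G_C$ and $G_C^{-1}=G_{-C}$ have norm at most $1+\|C\|$.

> **Lemma 3 (Linear response).** Let $R=G_C(R_V\oplus R_W)G_C^\top$ and $\epsilon:=\|S^{1/2}CZ^{-1/2}\|$. Then $[(S\oplus Z)^{-1}\#R]_V$ lies between $(1+\epsilon)^{-1}$ and $1+\epsilon$ times
> $$S^{-1}\#R_V+C(Z^{-1}\#R_W)C^\top.$$

*Proof.* Put $\mathbf S=S\oplus Z$ and $G=G_C$. Since $\mathbf S^{1/2}G\mathbf S^{-1/2}=G_{S^{1/2}CZ^{-1/2}}$, we have $(1+\epsilon)^{-2}\mathbf S\le G^\top\mathbf SG\le(1+\epsilon)^2\mathbf S$. Also

$$\mathbf S^{-1}\#R=G\big[(G^\top\mathbf SG)^{-1}\#(R_V\oplus R_W)\big]G^\top .$$

Apply monotonicity and compress to $V$. ∎

## 3 Lower Bounds on the Floor

Write $A_t:=S_t^{1/2}$, $a_t:=\lambda_{\min}(A_t)$ and $\bar R:=\sum_iw_iR_i$. Monotonicity and $R_i\ge I$ give

$$X_t\ge(1-\eta)I+\eta A_t^{-1}. \tag{3}$$

The map $X\mapsto XSX$ is operator convex, which gives the known ceiling

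$$S_{t+1}\le(1-\eta)S_t+\eta\bar R\le\kappa I. \tag{4}$$

> **Lemma 4.** If $X_t\ge pI+rA_t^{-1}$ with $p,r>0$, then $a_{t+1}^2\ge4pr\,a_t$.

*Proof.* From $(X_t-2pI)^2\ge0$ we get $X_t^2\ge4p(X_t-pI)\ge4prA_t^{-1}$. Hence $A_tX_t^2A_t\ge4prA_t$. The left side has the same spectrum as $S_{t+1}$. ∎

*Proof of Theorem 1(a) and of the lower bounds in (b) and (c).* Let $\eta\le1/2$ and $a_t\ge1$. Then $A_t^{-1}\le I$, so (3) gives $X_t\ge(I+A_t^{-1})/2$. By Lemma 4, $a_{t+1}\ge1$. With (4), this proves (a).

For $1/2<\eta<1$ put $q:=4\eta(1-\eta)<1$. By (3) and Lemma 4, $a_{t+1}^2\ge qa_t$. Hence $a_t\ge q$ for all $t$.

Now let $\eta=1$. Since $S_t\le\kappa I$, we have $S_t^{-1}\#R_i\ge\kappa^{-1/2}R_i^{1/2}\ge R_i/\kappa$. With (4), this gives

$$\kappa X_t\ge\bar R\ge S_s\qquad(t\ge0,\ s\ge1). \tag{5}$$

For $t\ge1$, combine (3) and (5) and apply the AM–GM inequality to each eigenvalue:

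$$X_t\ge\tfrac23A_t^{-1}+\tfrac13A_t^2/\kappa\ge\kappa^{-1/3}I .$$

So $X_t\ge(\kappa^{-1/3}I+A_t^{-1})/2$, and Lemma 4 gives $a_{t+1}^2\ge\kappa^{-1/3}a_t$. At $t=0$ the same argument, with $X_0\ge A_0^{-1}\ge\kappa^{-1/2}I$, gives $a_1^2\ge\kappa^{-1/2}$. By induction $a_t\ge\kappa^{-1/3}$ for all $t$. ∎

*Proof of Theorem 2(a).* The first two inequalities are (3) and (5). For $s,t\ge1$, the bound $A_{s-1}\ge X_{s-1}^{-1}$ gives

$$S_s\ge a_{s-1}X_{s-1}A_{s-1}X_{s-1}\ge a_{s-1}X_{s-1}\ge\kappa^{-4/3}\bar R\ge\kappa^{-4/3}S_t .$$

By monotonicity, $X_s\le\kappa^{2/3}X_t$. ∎

## 4 Driving One Block by Another

Fix a horizon $N$. We work in one of two settings.

- **(D)** The step size $\eta$ is arbitrary. The ensemble and the initial point are only required to be $\ge I$.
- **(U)** The step size is $1$, the ensemble lies in $[I,b^2I]$, and the initial point is $I$.

A positive definite sequence $(Z_t)_{t=0}^N$ on a space $W$ is **realizable** if, for every $\varepsilon>0$, some trajectory of the setting has the form $Z_t'\oplus Z_t''$ on a space $W\oplus W'$, with $\|Z_t'-Z_t\|\le\varepsilon$ for all $t\le N$.

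Positive definite limits of realizable sequences are realizable. So are direct sums, by taking the product ensemble $(R_i\oplus D_j,w_iw_j')$.

> **Lemma 5 (One-way coupling).** Let $(Z_t)$ be realizable on $W$. Let $(R_i,w_i)$ be an ensemble on $V\oplus W$ and $S_0$ an initial point on $V$, both allowed by the setting. Then the *driven sequence*
> $$S_{t+1}=X_tS_tX_t,\qquad X_t=(1-\eta)I+\eta\sum_iw_i\big[(S_t\oplus Z_t)^{-1}\#R_i\big]_V$$
> is realizable.

*Proof.* First suppose that $(Z_t)$ is exactly the trajectory of an ensemble $(D_j,w_j')$. Let $R_i^+=R_i$, and let $R_i^-$ be its conjugate by $I\oplus(-I)$.

Define an ensemble on $V\oplus W^{\oplus k}$ as follows. Draw $i$, $j$, a uniform sign and a uniform index $l\in[k]$, independently. Act by $R_i^\pm$ on $V$ together with the $l$th copy of $W$, and by $D_j$ on every other copy.

At a point $S\oplus Z^{\oplus k}$, the sign cancels the off-diagonal blocks of the mean transport. Its block on $V$ is $\sum_iw_i[(S\oplus Z)^{-1}\#R_i]_V$. Its block on each copy of $W$ is

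$$\Big(1-\frac1k\Big)\sum_jw_j'\,Z^{-1}\#D_j+\frac1k\sum_iw_i\big[(S\oplus Z)^{-1}\#R_i\big]_W .$$

The iterates from $S_0\oplus Z_0^{\oplus k}$ therefore keep this form. As $k\to\infty$, their blocks converge to $S_t$ and $Z_t$ for $t\le N$, by continuity.

In general, apply this to an approximating trajectory $Z_t'\oplus Z_t''$, extending each $R_i$ by the identity on $W'$. The driven sequence depends only on $(Z_t')$, and it does so continuously. ∎

Without a ceiling, this lemma yields an exact description of the trajectories.

> **Proposition 6.** In setting (D), a sequence $(S_t)$ with $S_0\ge I$ is realizable if and only if its transports satisfy (3).

*Proof.* Inequality (3) passes to diagonal blocks and to limits, so it is necessary.

For the converse, let $(Z_t)$ be realizable on $W$, let $z_1,\dots,z_k\in W$ be nonzero, and let $v_1,\dots,v_k\in V$. We claim that the sequence generated from any $S_0\ge I$ by

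$$X_t=(1-\eta)I+\eta S_t^{-1/2}+\sum_j\frac{v_jv_j^\top}{|Z_t^{1/2}z_j|} \tag{6}$$

is realizable. Put $C_j=\sqrt{k/\eta}\;v_jz_j^\top/|z_j|^2$, and give weight $1/k$ to

$$R_j=(1+\delta\|C_j\|)^2\,G_{\delta C_j}\big(I\oplus(I+\delta^{-4}z_jz_j^\top)\big)G_{\delta C_j}^\top\ \ge I .$$

As $\delta\to0$,

$$\delta^2\,Z^{-1}\#(I+\delta^{-4}zz^\top)=Z^{-1}\#(\delta^4I+zz^\top)\to zz^\top/|Z^{1/2}z| .$$

By Lemma 3, the driven recursion tends to (6), locally uniformly in the state. Lemma 5 proves the claim.

Next we build a clock. Let $Y=\begin{pmatrix}2&1\\1&2\end{pmatrix}\ge I$. Applying (6) with the constant driver $1$, we realize the sequence $(Z_s)$ with transports $Y+\eta Z_s^{-1/2}$ and $Z_0=\operatorname{diag}(\lambda^4,\lambda^2)$. As $\lambda\to\infty$, induction gives $Z_s=\Gamma_sZ_0\Gamma_s^\top$ with $\Gamma_s\to Y^s$.

Choose $z_t\perp\Gamma_te_1$ with $|Z_t^{1/2}z_t|=1$. The vectors $Y^se_1$ are pairwise nonparallel, so $|Z_s^{1/2}z_t|\to\infty$ for $s\ne t$.

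Finally, take a target sequence satisfying (3). Write the slack in (3) at time $t$ as a sum of matrices $vv^\top$, and pair each such $v$ with $z_t$ in (6). Letting $\lambda\to\infty$ gives the target. ∎

*Proof of sharpness in Theorem 1(b).* Recall $q=4\eta(1-\eta)$, and fix $\theta\in(q,1)$. Consider a $2\times2$ state whose square root is $A=\operatorname{diag}(a,a')$ in its eigenbasis, where

$$a\le1,\qquad a'>\frac{\eta}{(1-\theta)(1-\eta)} .$$

Choose a unit vector $x$ with $x_1^2=\theta a(1-\eta)/\eta$. Put $D=(1-\eta)I+\eta A^{-1}$ and $r=2(1-\eta)x-Dx$. Then $\langle r,x\rangle\ge(1-\theta)(1-\eta)-\eta/a'>0$.

The matrix $X=D+rr^\top/\langle r,x\rangle$ satisfies (3), and $Xx=2(1-\eta)x$. Hence

$$\lambda_{\min}(XA^2X)\le\frac{|Xx|^2}{|A^{-1}x|^2}\le\frac{4(1-\eta)^2a^2}{x_1^2}=\frac q\theta\,a<1 .$$

Repeat this step $N$ times from $A_0=\operatorname{diag}(1,\lambda)$. For large $\lambda$ the condition on $a'$ persists, because $a'\ge\det A_t\ge(1-\eta)^{2t}\lambda$. We obtain $a_N\le(q/\theta)^{1-2^{-N}}$, and Proposition 6 realizes the sequence. Let $N\to\infty$ and $\theta\to1$. ∎

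## 5 Realizing Paths at Unit Step Size

From now on we use setting (U). We assume that $N$ exceeds a sufficiently large absolute constant and that $b\ge N^{72}$. Put $\ell:=\lceil\log_2b\rceil$. We make no attempt to optimize powers of $N$.

### 5.1 Gates

A **gate for time $t$ on $[t_0,N]$**, of *level* $\mu$ and *height* $h$, is a realizable sequence $(Z_s)$ with a unit vector $z$ such that:

- *It is open at time $t$:* $Z_tz=\mu^2z$.
- *It is closed at every other $s\in[t_0,N]$:* some vector $\xi$ satisfies $\langle\xi,z\rangle=1$, $|\xi|\le N^2$ and $|Z_s^{-1/2}\xi|\le1/h$.

We will check the last inequality using the fact that $Z\ge a^2vv^\top$ implies $|Z^{-1/2}v|\le1/a$.

For $1\le K\le b^{2/3}$ put

$$h:=b/K,\qquad m_0:=Kb^{-1/3}.$$

Let $\mathsf G(t_0,K)$ denote the following statement: for every time $t\in[t_0,N]$ and every $m\in[m_0,h]$, there is a gate for time $t$ on $[t_0,N]$ with height $h$ and level in $(m,Nm)$. Smaller $K$ means better gates.

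Our first gates come from an ill-conditioned matrix that rotates slowly. Write

$$H_\theta:=\begin{pmatrix}\cosh\theta&\sinh\theta\\\sinh\theta&\cosh\theta\end{pmatrix}.$$

> **Lemma 7 (First gates).** $\mathsf G(1,N^{-6}b^{2/3})$ holds.

*Proof.* Here $h=N^6b^{1/3}$ and $m\in[N^{-6}b^{1/3},h]$. Put $a=N^3h$, $D=\operatorname{diag}(a,4m)$ and $Y=H_{1/N}$.

Use two $2\times2$ drivers. The first is the trajectory of the single matrix $b^2I$, which equals $I$ at time $0$ and $b^2I$ afterwards. The second is constantly $I$. Couple $V=\mathbb R^2$ to the $j$th driver by

$$R_j=G_{C_j}\big(4I\oplus\tfrac{b^2}4I\big)G_{C_j}^\top,\qquad C_1=2(D/b)^{1/2},\quad C_2=2(Y/b)^{1/2},$$

extended by the identity on the other driver. Give each weight $1/2$. Since $\|C_j\|\le1$, both matrices lie in $[I,b^2I]$.

Let $(S_s)$ be the driven sequence. By Lemma 3, up to factors $(1+\epsilon)^{\pm1}$:

- $R_1$ contributes $I+D$ to $X_0$, and $S_s^{-1/2}+D/b$ to $X_s$ for $s\ge1$;
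- $R_2$ contributes $S_s^{-1/2}+Y$ to every $X_s$.

At time $0$ we have $\epsilon\lesssim\sqrt{a/b}$, so $X_0=D+O(N^{27/2})$. Since $m\ge N^{18}$, it follows that $X_0=\Gamma_1D$ with $\Gamma_1=I+O(N^{-3})$. Thus $S_s=\Gamma_sD^2\Gamma_s^\top$, where $\Gamma_{s+1}=X_s\Gamma_s$.

As long as the singular values of $\Gamma_s$ lie in $[1/3,3]$, we have $\epsilon\lesssim a/\sqrt b\le N^{-3}$ and $\|S_s^{-1/2}\|\lesssim1/m$. Hence $X_s=Y+O(N^{-3})$. Because $\|Y^{\pm1}\|=e^{1/N}$, induction gives

$$\Gamma_s=Y^{s-1}+O(N^{-2})\qquad(1\le s\le N),$$

and the singular values do stay in $[1/3,3]$.

Let $z$ be a unit bottom eigenvector of $S_t$. Its level $\mu$ lies in $[4m/3,12m]$. Put $v_s=\Gamma_se_1$, so that $S_s\ge a^2v_sv_s^\top$. Then $|\langle z,v_t\rangle|\le\mu/a\le12N^{-3}$. For $s\ne t$,

$$3|\langle z,v_s\rangle|+3|\langle z,v_t\rangle|\ge|\det(v_s,v_t)|=\sinh(|s-t|/N)+O(N^{-2}).$$

So $|\langle z,v_s\rangle|\gtrsim1/N$. The vector $\xi=v_s/\langle z,v_s\rangle$ has $|\xi|\lesssim N$ and $|S_s^{-1/2}\xi|\lesssim N/a=N^{-2}/h$. The gate is therefore closed at time $s$. ∎

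### 5.2 Steering a block along a path

> **Proposition 8 (Steering).** Assume $\mathsf G(t_0,K)$ and let $t_1\ge t_0+\ell$. Let $(P_t)_{t=t_1}^N$ be a $(B,J)$-path, indexed from $t_1$, with
> $$B\le N^{-6}\sqrt{bh},\qquad J\le N^{-9}h/m_0 .$$
> Then some realizable sequence equals $4N^2P_t$ for all $t_1<t\le N$.

*Proof.* Let $V$ be the space on which the path acts. Put

$$Q_t=4N^2P_t,\qquad\Theta=N^{-9}bh,\qquad\mathcal I=\{t_1,\dots,N-1\}.$$

Throughout this proof, $X_t$ denotes the transports of the path, which are also those of $(Q_t)$. For all $t$ and all $r\in\mathcal I$, the hypotheses give

$$X_t\ge2NQ_t^{-1/2},\qquad Q_t\le\Theta X_r,\qquad bm_0X_t\le\Theta X_r. \tag{7}$$

Since $X_{t_1}=I$ and $Q_{t_1}=4N^2I$, we also have $Q_t\le\Theta I$, $bm_0\le\Theta$ and $4N^2I\le\Theta X_r$.

**Step 1: the unknowns.** We look for the state $\Sigma$ at time $t_1$ and for an input $Y_t$ at each time $t\in\mathcal I$. These range over the nonempty compact convex set defined by

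$$\tfrac14N^2I\le\Sigma\le4N^2I,\qquad0\le Y_t\le4X_t,\qquad Y_tQ_tY_t\le N\Theta X_r\quad(r\in\mathcal I). \tag{8}$$

Put $\hat Q_{t_1}=\Sigma$, and $\hat Q_t=Q_t$ for $t>t_1$. Let $\hat X_t=\hat Q_t^{-1}\#Q_{t+1}$. Only the first transport changes, to $2N\Sigma^{-1/2}$. Hence

$$\hat Q_t\le Q_t,\qquad X_t\le\hat X_t\le4X_t,\qquad\hat X_t\ge2N\hat Q_t^{-1/2}.$$

**Step 2: the ensemble.** Put $w=1/(2|\mathcal I|)\ge1/(2N)$ and $\rho=b/4$.

Fix $t\in\mathcal I$. By compactness there are finitely many gates for time $t$, with vectors $z_k$ and levels $\mu_k$, such that the intervals $(\mu_k/N,\mu_k)$ cover $[m_0,h]$. Choose continuous functions $\psi_k$ on $[m_0,h]$, each vanishing outside its interval, with $\sum_k\psi_k^2=1$.

Tensor each gate with $I_V$, and let the driver $(Z_s)$ on $W$ be the direct sum over all $k$ and $t$. The driver does not depend on the unknowns. For our fixed $t$, identify $W^\circ:=\bigoplus_kz_k\otimes V\subset W$ with $\bigoplus_kV$. On this subspace $Z_t$ acts as $M^2$, where $M:=\bigoplus_k\mu_kI$.

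Drop the index $t$ from $Y_t$ and $\hat Q_t$, and define

$$\Omega=\frac{Y^{1/2}\hat QY^{1/2}}{\rho w}+m_0I,\qquad C_k=\sqrt{\frac{\mu_k}{\rho w}}\;Y^{1/2}\psi_k(\Omega),\qquad C=(C_k)_k:W^\circ\to V .$$

We have $\|Y^{1/2}\hat QY^{1/2}\|\le\|\hat Q\|^{1/2}\|Y\hat QY\|^{1/2}\le\sqrt N\,\Theta$ and $m_0\le\Theta/b$. So the spectrum of $\Omega$ lies in $[m_0,h]$, and $C$ is well defined and continuous in the unknowns.

By construction, $\rho\,CM^{-1}C^\top=Y/w$. The bound $\sum_k\mu_k\psi_k(\Omega)^2\le N\Omega$, with (7) and (8), gives

$$CC^\top\le\frac{N\,Y\hat QY}{\rho^2w^2}+\frac{Nm_0Y}{\rho w}\lesssim N^{-5}\,\frac hb\,X_r\qquad(r\in\mathcal I). \tag{9}$$

Taking $r=t_1$ shows that $\|C\|\le N^{-2}$.

Next, $\sum_k\mu_k^{-1}\psi_k(\Omega)^2\le\Omega^{-1}$. With $F=\hat Q^{1/2}Y^{1/2}/\sqrt{\rho w}$, this gives

$$\|\hat Q^{1/2}CM^{-1}\|^2\le\|F(F^\top F+m_0I)^{-1}F^\top\|\le1 .$$

On $V\oplus W^\circ$, we choose the transport first and define the matrix from it:

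$$T^\circ=G_C\big(4\hat Q^{-1/2}\oplus\rho M^{-1}\big)G_C^\top,\qquad R^\circ=T^\circ(\hat Q\oplus M^2)T^\circ .$$

Then

$$T^\circ(\hat Q^{1/2}\oplus M)=G_C\,(4I\oplus\rho I)\,G_{\hat Q^{1/2}CM^{-1}}^\top,$$

and both outer factors have singular values in $[1/2,2]$. Therefore

$$I\le R^\circ\le b^2I,\qquad R^\circ\le4\,G_C(16I\oplus\rho^2I)G_C^\top. \tag{10}$$

Extend $R^\circ$ by the identity to a matrix $R_t$ on $V\oplus W$. At its own time, it satisfies exactly

$$\big[(\hat Q_t\oplus Z_t)^{-1}\#R_t\big]_V=[T^\circ]_V=4\hat Q_t^{-1/2}+Y_t/w. \tag{11}$$

The ensemble consists of the $R_t$, each with weight $w$, and of $4N^2I$ with weight $1/2$. At a state $S$, this last matrix contributes $NS^{-1/2}$ to the driven transport. Let $(S_s)$ be the driven sequence. It is realizable by Lemma 5.

**Step 3: the effect of closed gates.** Let $s\in[t_0,N]$ with $s\ne t$, and let $S=A^2$ be any state on $V$. Put

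$$\mathbf S=S\oplus Z_s,\qquad T=\mathbf S^{-1}\#R_t,\qquad E=[T]_V .$$

We claim that, for all $r\in\mathcal I$ and $x\in V$,

$$|AEx|\lesssim|x|+N^{-5}\|A\|\,|X_r^{1/2}x|, \tag{12}$$

$$E\lesssim S^{-1/2}+N^{-3}X_r\qquad\text{if }S\le\Theta I. \tag{13}$$

Let $\xi_k$ be the vectors that witness closedness at time $s$. Define $\Xi:W^\circ\to V\oplus W$ by $\Xi(z_k\otimes v)=\xi_k\otimes v$. Then $\|\Xi\|\le N^2$ and $\|\mathbf S^{-1/2}\Xi\|\le1/h$.

Let $\iota$ be the inclusion of $V$, and put $\Pi=\iota-\Xi C^\top$. The component of $\Pi x$ in $V\oplus W^\circ$ is $(x,-C^\top x)$, which $G_C^\top$ maps to $(x,0)$. The remaining component has norm at most $\|\Xi\|\|C\||x|\le|x|$. So (9) and (10) give

$$\Pi^\top R_t\Pi\le65I,\qquad\|R_t^{1/2}\iota\|\le8+2\rho\|C\|\lesssim N^{-5/2}\sqrt{bh}.$$

Now split

$$AEx=\iota^\top\mathbf S^{1/2}T\Pi x+A\,\iota^\top T\Xi C^\top x .$$

The first term has norm at most $|R_t^{1/2}\Pi x|\le9|x|$. In the second,

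$$\|\iota^\top T\Xi\|\le\|R_t^{1/2}\iota\|\,\|\mathbf S^{-1/2}\Xi\|\lesssim N^{-5/2}\sqrt{b/h}.$$

Together with (9), this proves (12).

If $S\le\Theta I$, then (9) gives $\Pi^\top\mathbf S^{-1}\Pi\le S^{-1}+h^{-2}CC^\top\le2S^{-1}$. By Ando's inequality, $\Pi^\top T\Pi\le\sqrt{130}\,S^{-1/2}$. Also $\|\Xi^\top T\Xi\|\le\|\mathbf S^{-1/2}\Xi\|\,\|R_t^{1/2}\Xi\|\le N^2b/h$. Now (13) follows from (9) and

$$E\le2\,\Pi^\top T\Pi+2\,C\,\Xi^\top T\Xi\,C^\top .$$

**Step 4: the waiting period.** For $t_0\le s<t_1$ all gates are closed. Write $A_s=S_s^{1/2}$, and let $E_t$ be the matrix $E$ of Step 3 for $R_t$ at this time and state. The singular values of $A_{s+1}$ are those of $NI+w\sum_tA_sE_t$. By (12) with $r=t_1$, they differ from $N$ by at most $(N+\|A_s\|)/10$.

Since $\|A_{t_0}\|\le b$ and $t_1\ge t_0+\ell$, it follows that $\|A_{t_1-1}\|\le2N$. One more step gives

$$\tfrac14N^2I\le S_{t_1}\le4N^2I .$$

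**Step 5: the fixed point.** By (11), the driven transport at time $s\in\mathcal I$ and state $\hat Q_s$ is $Y_s+D_s$, where

$$D_s=(N+4w)\hat Q_s^{-1/2}+w\sum_{t\ne s}\big[(\hat Q_s\oplus Z_s)^{-1}\#R_t\big]_V .$$

By (13),

$$0\le D_s\le(N+O(1))\hat Q_s^{-1/2}+O(N^{-3})X_s\le\hat X_s .$$

So $Y_s':=\hat X_s-D_s$ lies between $0$ and $4X_s$.

It also satisfies the last constraint in (8). For $s>t_1$, (7) and (12) give

$$|Q_s^{1/2}Y_s'x|\le|Q_{s+1}^{1/2}x|+O(N)|x|+O(N^{-5})\sqrt\Theta\,|X_r^{1/2}x|\lesssim\sqrt\Theta\,|X_r^{1/2}x| .$$

For $s=t_1$ we have directly $Y_s'Q_sY_s'\le64N^2I\le16\,\Theta X_r$.

Hence $(\Sigma,(Y_s))\mapsto(S_{t_1},(Y_s'))$ is a continuous map of the set (8) into itself. Brouwer's theorem gives a fixed point. At that point $S_{t_1}=\hat Q_{t_1}$, and the driven transport at time $s$ and state $\hat Q_s$ is exactly $\hat X_s$. By induction, $S_s=Q_s$ for all $s>t_1$. ∎

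### 5.3 Two paths

The first sequence drives an eigenvalue down.

> **Lemma 9 (Descent).** Let $\sigma\ge1$. There is an infinite sequence of $2\times2$ matrices $P_t\in[\sigma^{-2}I,\sigma^2I]$ with $P_0=I$ and
> $$\tfrac15P_t^{-1/2}\le X_t\le5P_t^{-1/2},$$
> such that $P_t$ has spectrum $\{\sigma^{-2},\sigma^2\}$ for all $t\ge\lceil\log_2\sigma\rceil$.

*Proof.* Suppose that $P_t^{1/2}=A=\operatorname{diag}(1/u,u)$ in its eigenbasis, with $u\ge1$. Take $X_t=A^{-1/2}H_\theta A^{-1/2}$ with $0\le\theta\le\log5$. This satisfies the stated bounds, and

$$X_tA=\begin{pmatrix}\cosh\theta&u\sinh\theta\\u^{-1}\sinh\theta&\cosh\theta\end{pmatrix}$$

has determinant $1$. Its norm varies continuously from $1$ to more than $2u$. Choose $\theta$ so that the norm is $\min(2u,\sigma)$. ∎

**Turning a sequence into a path.** Call a sequence $(P_t)$ *$(a,\sigma)$-balanced* if $P_0\ge I$ and there is a matrix $L$ with $I/\sigma\le L\le I$ such that, for all $t$,

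$$X_t\gtrsim P_t^{-1/2},\qquad L\lesssim X_t\lesssim\sigma^2L,\qquad P_t\lesssim a^2L. \tag{14}$$

Let $\lambda$ be at least a suitable absolute constant. Precede the sequence $(\lambda^2P_t)$ by the following terms, in order:

1. two copies of $I$;
2. the ramp $(\lambda^2P_0)^{j/k}$ for $j=1,\dots,k$, where $k=\lceil\log_2\|\lambda P_0^{1/2}\|\rceil$;
3. any number of further copies of $\lambda^2P_0$.

Scaling does not change transports. The added states lie in $[I,\lambda^2P_0]$ and the added transports lie in $[I,2I]$. Every truncation of the result is therefore an $(O(\lambda a),O(\sigma^2))$-path.

The sequence of Lemma 9 is $(\sigma^{3/2},\sigma)$-balanced, with $L=I/\sigma$. The next sequence uses its small eigenvalue to collapse a very large direction for a single step.

> **Lemma 10 (A gate sequence).** Let $\sigma$ exceed an absolute constant and let $a\ge\sigma^{3/2}$. There is an infinite $(a,\sigma)$-balanced sequence with $P_0=\operatorname{diag}(1,1,1,a^2)$ that has the following properties.
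>
> (i) The term of index $\lceil\log_2\sigma\rceil+1$ has a unit eigenvector $z$ with eigenvalue $\asymp1/\sigma$.
>
> (ii) Every other term is $\ge a^2vv^\top$ for some unit vector $v$ with $|\langle v,z\rangle|\ge1/10$.

*Proof.* We verify (14) with $L=\operatorname{diag}(1/\sigma,1/\sigma,1,1)$.

First run Lemma 9 on the first two coordinates for $\lceil\log_2\sigma\rceil$ steps, keeping the other two fixed. These steps satisfy (14). Rotate the first two coordinates, which leaves $L$ unchanged, so that the state is $\operatorname{diag}(\sigma^2,\sigma^{-2},1,a^2)$.

From now on the first coordinate stays fixed, which is compatible with (14), and we omit it. Put $g=\sqrt\sigma$. On the remaining coordinates $a^2L\ge\operatorname{diag}(g^2,a^2,a^2)$ and $\sigma^2L\ge\sigma I$.

*Opening.* Apply the transport

$$X=\begin{pmatrix}g^2&g&0\\g&2&1\\0&1&2\end{pmatrix}\asymp\operatorname{diag}(\sigma,1,1).$$

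The comparison holds because $X$ is the congruence of a fixed positive definite matrix by $\operatorname{diag}(g,1,1)$. The new state is $FF^\top$, where $F=X\operatorname{diag}(\sigma^{-1},1,a)$. Explicitly,

$$F=\begin{pmatrix}1&g&0\\1/g&2&a\\0&1&2a\end{pmatrix},\qquad F^{-1}=\begin{pmatrix}3&-2g&g\\-2/g&2&-1\\1/(ga)&-1/a&1/a\end{pmatrix}.$$

The rows of $F$ have norms $O(g)$, $O(a)$ and $O(a)$. So $FF^\top\lesssim a^2L$, and this step satisfies (14).

With $y=(3/g,-2,1)^\top$, the rows of $F^{-1}$ show that

$$(FF^\top)^{-1}=g^2yy^\top+O(1).$$

Thus $FF^\top$ has an eigenvalue $\asymp1/\sigma$. Its unit eigenvector $z$ tends to $(0,-2,1)^\top/\sqrt5$ as $\sigma\to\infty$, uniformly in $a$. This is (i).

*Closing.* Apply $X'=g\,yy^\top+\operatorname{diag}(1,1,2)$. We have $I\le X'\lesssim gI$. By operator monotonicity of the square root, $X'\gtrsim(FF^\top)^{-1/2}$. Since $y^\top F=e_1^\top/g$, the new state is $F'F'^\top$ with

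$$F'=X'F=ye_1^\top+\operatorname{diag}(1,1,2)F .$$

Its rows again have norms $O(g)$, $O(a)$ and $O(a)$, so (14) holds. Its last column is $a(0,1,4)^\top$.

*Resting.* Move to $F'F'^\top+I\lesssim a^2L$ and stay there. The transport of this move is $(I+(F'F'^\top)^{-1})^{1/2}$. It dominates both $I$ and $(F'F'^\top)^{-1/2}$. Its norm is at most $1+\|F'^{-1}\|\le1+\|F^{-1}\|\lesssim g$. All later transports equal $I$, so (14) holds throughout.

For (ii), take $v=(0,0,1)^\top$ before the opening and $v=(0,1,4)^\top/\sqrt{17}$ after it. The inner products with $z$ tend to $1/\sqrt5$ and $2/\sqrt{85}$. ∎

### 5.4 Improving the gates

> **Proposition 11.** If $1\le K\le N^{-6}b^{2/3}$, then $\mathsf G(t_0,K)$ implies $\mathsf G(t_0+4\ell,\,N^9\sqrt K)$.

*Proof.* Put $K'=N^9\sqrt K$ and $h'=b/K'$. Fix $t\in[t_0+4\ell,N]$ and $m\in[K'b^{-1/3},h']$. Choose

$$\sigma=\max(N,N^2/m^2),\qquad\lambda=m\sqrt{\sigma/N}\ge\sqrt N,\qquad a=N^2h'/\lambda .$$

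The condition $a\ge\sigma^{3/2}$ is equivalent to $m\sigma^2\le N^{5/2}h'$. If $\sigma=N$, it follows from $m\le h'$. Otherwise $m\sigma^2=N^4/m^3\le N^4b/K'^3\le h'$.

Turn the sequence of Lemma 10 into a path with scale $\lambda$, starting at time $t_1=t_0+\ell$. Since $\sigma\le a\le\lambda a\le b$, the ramp and the descent take at most $\ell$ steps each. We can therefore pad the path so that the special term falls at time $t$. The ramp ends before time $t_0+4\ell$. Truncate the path at time $N$.

This is an $(O(\lambda a),O(\sigma^2))$-path. Since $h/m_0=b^{4/3}/K^2\ge N^{12}$, we have

$$\lambda a=N^{-7}\sqrt{bh},\qquad\sigma^2\le\max\big(N^2,\,N^4b^{4/3}/K'^4\big)\le N^{-10}h/m_0 .$$

So Proposition 8 realizes the path, multiplied by $4N^2$.

At time $t$ the level is $\asymp N\lambda/\sqrt\sigma=m\sqrt N$, which lies in $(m,Nm)$. At every other time in $[t_0+4\ell,N]$, the state is at least $(2N^3h')^2vv^\top$, with $v$ as in Lemma 10(ii). The vector $\xi=v/\langle v,z\rangle$ shows that the gate is closed there, with height $h'$. ∎

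### 5.5 Proofs of the main theorems

*Proof of Theorem 2(b).* Take $N=\lceil c_1(\tau+\log\kappa)^2\rceil$ and $b=N^{72}\sqrt\kappa$. Then $\ell=O(\log\kappa+\log N)$. For a large absolute constant $c_1$ we therefore have

$$t_1:=N-\tau\ge1+4\ell^2+\ell .$$

Start from Lemma 7, with $K_0=N^{-6}b^{2/3}$, and apply Proposition 11 repeatedly. After $r$ rounds we have $\mathsf G(1+4\ell r,K_r)$ with

$$K_r=N^{18}(K_0/N^{18})^{2^{-r}} .$$

This sequence decreases, so the proposition remains applicable. At $r=\lceil\log_2\ell\rceil\le\ell$ we have $K_r\le2N^{18}$. For these gates,

$$N^{-6}\sqrt{bh}\ge\frac b{2N^{15}}\ge\kappa^{1/2},\qquad\frac{N^{-9}h}{m_0}\ge\frac{b^{4/3}}{4N^{45}}\ge\kappa^{2/3}.$$

Proposition 8 now realizes $4N^2P_j$ at the times $t_1+j$, for $1\le j\le\tau$.

Divide a sufficiently accurate realizing ensemble by $4N^2$. At unit step size, this divides every iterate after $S_0$ by $4N^2$. The resulting ensemble lies in $[N^{-144}I,N^{144}\kappa I]$, and $N^{144}\le(\tau+\log\kappa)^{\gamma_0}$ for an absolute constant $\gamma_0$. ∎

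*Proof of sharpness in Theorem 1(c).* Turn the sequence of Lemma 9 into a path with $\lambda=5$. For an absolute constant $c_0\ge1$, this gives a $(\kappa_0^{1/2},\kappa_0^{2/3})$-path with $\kappa_0=c_0\sigma^3$. We may take its length to be $\tau+O(1+\log\sigma)$, with smallest eigenvalue $25/\sigma^2$ in its last $\tau$ terms.

Put $\Lambda_0=(\tau+\log\kappa)^{\gamma_1}$ for a large absolute constant $\gamma_1$, and define $\sigma$ by $\kappa_0=\kappa/\Lambda_0^2$. If $\sigma<1$, then $\kappa<c_0\Lambda_0^2$, and the ensemble $\{I\}$ already satisfies the claim for large $\gamma$.

Otherwise apply Theorem 2(b) to this path, with $\kappa_0$ in place of $\kappa$. By the choice of $\gamma_1$, its factor $\Lambda$ is at most $\Lambda_0$. Multiply the ensemble by $\Lambda_0$. It then lies in $[I,\kappa I]$, and $\tau$ consecutive iterates satisfy

$$\lambda_{\min}(S_t)\le26\Lambda_0/\sigma^2\lesssim\Lambda_0^{7/3}\kappa^{-2/3}.$$

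This is the claimed bound for a suitable $\gamma$. ∎

**Remark 12 (Tight spectral bounds).** Append the block $\operatorname{diag}(1,\kappa)$ to every matrix of the last ensemble. Then each input has condition number exactly $\kappa$, and the refined constants $\alpha',\beta'$ of [Afh26] equal $\alpha,\beta$. Moreover $\lambda_{\max}(S_t)=\kappa$ for $t\ge1$. So the condition number of the iterates reaches $\kappa^{5/3}$, up to a polylogarithmic factor.

**Remark 13 (Invariant matrix projection).** From an invariant initial point, the iteration of [BRT25] is (1) with $\eta=1$ for the orbit $(U_iRU_i^\dagger)_i$. It therefore has the floor $\alpha\kappa^{-2/3}$.

Conversely, approximate our weights by rationals and repeat matrices so that the weights are uniform. Take $R=\bigoplus_iR_i$, with the Weyl operators acting on the block index, as in [BRT25, Remark 1]. The iterates are then $I\otimes S_t$, so the exponent is sharp for that problem too.

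## 6 Conclusion

The projection of [Afh26] is never active at step sizes up to $1/2$. At unit step size it can be active even from the canonical initialization. Without it, the smallest eigenvalue can fall to $\alpha\kappa^{-2/3+o(1)}$, and it cannot fall below $\alpha\kappa^{-2/3}$.

Two questions remain. We do not know whether the logarithmic factor in Theorem 1(c) is necessary. Also, our extremal examples use many copies of each driver, and we have not bounded their dimension. The exact floor in a fixed dimension is open.

## A An Exit from the Identity in Dimension Three

> **Example 14.** Let $u_\pm=(4,12,\pm k)^\top$. Give weight $1/4$ to each of $R_\pm=(I+u_\pm u_\pm^\top)^2$, and weight $1/2$ to $R_0=\operatorname{diag}(25,1,1)$. Then $\alpha=1$, and the unit-step iterates from $S_0=I$ satisfy $(S_2)_{22}\to9/10$ as $k\to\infty$. In particular $\lambda_{\min}(S_2)<\alpha$ for all large $k$.

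*Proof.* Let $V$ be the span of the first two coordinates, and put $p=(4,12)^\top$. By the sign symmetry, the iterates are block diagonal. The first one satisfies

$$S_1^{1/2}=\sum_iw_iR_i^{1/2}=A\oplus(1+k^2/2),\qquad A=\begin{pmatrix}11&24\\24&73\end{pmatrix}.$$

With $\nu=162+k^2$, we have $R_\pm=I+\nu u_\pm u_\pm^\top=G_C(R_V\oplus R_W)G_C^\top$, where

$$R_W=1+\nu k^2,\qquad C=\pm\frac{\nu k}{R_W}\,p\to0,\qquad R_V=I+\frac\nu{R_W}\,pp^\top\to I .$$

Since $\sqrt{R_W}/(1+k^2/2)\to2$, Lemma 3 gives $[S_1^{-1}\#R_\pm]_V\to A^{-1}$.

For $R_0$, put

$$F=\frac15\begin{pmatrix}20&15\\-3&4\end{pmatrix}.$$

Then $FF^\top=\operatorname{diag}(25,1)$, and

$$AF=\frac15\begin{pmatrix}148&261\\261&652\end{pmatrix}$$

is positive definite. So $FA^{-1}=A^{-1}(AF)A^{-1}$ is the positive definite solution of $TA^2T=\operatorname{diag}(25,1)$. That is, $[S_1^{-1}\#R_0]_V=FA^{-1}$.

Therefore $[X_1]_VA\to(I+F)/2$. The second row of this limit is $(-3/10,\,9/10)$, and its squared norm is $9/10$. ∎
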